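# The order–disorder transition of the noisy Deffuant–Weisbuch model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak noise is known to synchronize the asynchronous Deffuant–Weisbuch (DW) model, but the available proof requires an amplitude that is superexponentially small in the number $n$ of agents. We locate the noise level at which a large population passes from agreement to disorder. We consider the all-to-all model on $[0,1]$ with the midpoint rule, confidence threshold $\epsilon$, and uniform noise of amplitude $\nu\epsilon/\sqrt n$. We let time tend to infinity first and $n$ second. If $\nu\le c(\log(2/\epsilon))^{-3/2}$, two random agents are neighbors with probability at least $1-e^{-c/\nu}$. If $\epsilon$ is small and $\nu\ge C(\log(1/\epsilon))^{-3/2}\log\log(1/\epsilon)$, this probability is at most $\epsilon^{c}$. The transition is thus determined up to a factor of order $\log\log(1/\epsilon)$. We also show that an initial consensus survives for an exponentially long time whenever $\nu\le c/\log(2/\epsilon)$, a range which extends into the disordered phase. The exponent $3/2$ comes from comparing two rare events: the nucleation of a cluster, and the splitting of a cluster by a chain reaction of pairwise compromises.

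**Keywords:** noise-induced synchronization, Deffuant–Weisbuch model, bounded confidence, phase transition, metastability

## 1 Introduction

Random fluctuations can bring the separate clusters of a bounded confidence model together. Su, Chen and Hong [12] proved this for the synchronous Hegselmann–Krause (HK) model. Su, Wang, Chen and Shen [13] extended it to asynchronous rules, including the DW model [3], in the form of quasi-synchronization in mean. For the DW model their proof requires a noise amplitude below $e^{-cn^2}$. Strong noise clearly destroys agreement. This leaves a basic question for the theory and for noise-based control: how much noise can a large asynchronous population receive and still come to agree?

For DW-type models this question has been studied by simulation and formal analysis. Ben-Naim [2] considered a lattice version with diffusion. He found a threshold for the linear stability of the uniform state and described how small clusters evaporate. Pineda, Toral and Hernández-García [10] observed coarsening to a single cluster and an order–disorder transition, which they also compared with linear stability. However, when consensus and disorder are both locally stable, linear stability does not decide which one prevails in the long run.

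More is known for HK-type diffusions [6, 14]. They are reversible with an explicit Gibbs measure, so the prevailing phase minimizes a free energy. Their phase transitions and metastability have recently been analyzed in [1, 7, 9]. The noisy DW model is not reversible, and no formula for its invariant law is known.

In this paper we determine the prevailing phase for the noisy DW model of [13], with the midpoint rule and uniform noise. An agent waits about $n/2$ steps between meetings, so the natural amplitude is $\delta=\nu\epsilon/\sqrt n$. We measure synchronization by the fraction of pairs of agents that are neighbors. Unlike the diameter used in [13], this quantity ignores a few outliers. We prove that, in the limit $t\to\infty$ followed by $n\to\infty$, it passes from nearly one to nearly zero at
$$\nu=\big(\log(1/\epsilon)\big)^{-3/2+o(1)}\qquad(\epsilon\to0).$$
To our knowledge this is the first proof of an order–disorder transition for the invariant law of this model. Its location is far above the scale $\nu\asymp\sqrt\epsilon$ given by a formal linear stability calculation. It is also below the scale $1/\log(1/\epsilon)$ up to which we prove that consensus is locally stable.

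The exponent has the following heuristic explanation. Write $\Lambda=1/\epsilon$ and $L\asymp1/\nu$. A cluster of mass $m$ leaks agents at density about $e^{-L\sqrt m}$, so it grows in a uniform background only if $m\gtrsim(\log\Lambda/L)^2$. Assembling such a cluster has probability about $\exp(-n(\log\Lambda)^3/L^2)$. In the other direction, one might expect to pay $e^{-cL}$ for each agent removed from a large cluster. This is too pessimistic. Pairwise compromises can carry agents from one cluster to another, and we show that the probability of destroying consensus lies between $e^{-Cn(\log L)^2}$ and $e^{-cn}$. The two rare events balance near $L=(\log\Lambda)^{3/2}$.

Comparing barriers in this way is the method of Freidlin and Wentzell [5], and we use the exponential generator as in [4]. Steering the system by designed noise follows [12, 13]. The work here is to obtain bounds with the right dependence on $n$, $\epsilon$ and $\nu$ without a free energy.

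Section 2 describes the model and two general tools. Section 3 states and proves the results. Section 4 discusses what remains open. Two routine proofs are given in the Appendix.

## 2 Model description and preliminaries

There are $n$ agents with opinions $x_i(t)\in[0,1]$. At each step a pair $\mathcal U(t)$ is chosen uniformly at random, and
$$x_i(t+1)=\big(\tilde x_i(t)+\xi_i(t+1)\big)_{[0,1]},\qquad 
\tilde x_i=\begin{cases}\frac{x_i+x_j}{2},&\mathcal U(t)=\{i,j\},\ |x_i-x_j|\le\epsilon,\\ x_i,&\text{otherwise.}\end{cases}\tag{2.1}$$
Here $(\cdot)_{[0,1]}$ denotes clipping to $[0,1]$. The noises are uniform on $[-\delta,\delta]$ with $\delta=\nu\epsilon/\sqrt n$. All pairs and noises are independent.

From every state, a run of $\lceil2/\delta\rceil$ steps with all noises below $-\delta/2$ leads to $(0,\dots,0)$. Hence the chain converges in total variation to a unique invariant law $\pi_n$.

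**Definition 2.1.** The *agreement index* and its limit are
$$q(t)=n^{-2}\#\{(i,j):|x_i(t)-x_j(t)|\le\epsilon\},\qquad q_n=\lim_{t\to\infty}\mathbf E\,q(t).$$
The limit does not depend on the initial state.

From now on we divide opinions by $\epsilon$. They then lie in $[0,\Lambda]$, whose endpoints we call *walls*, and the confidence threshold is $1$. We put
$$\Lambda=1/\epsilon,\qquad \ell=\nu/\sqrt{12},\qquad L=1/\ell .$$
A *unit of time* consists of $n/2$ steps, so the noise has variance $2\ell^2$ per unit of time. We write $\rho$ for the empirical measure and $\mu(D)$ for the largest $\rho$-mass of a closed interval of length $D$. Let $k_\lambda(x)=\frac\lambda2e^{-\lambda|x|}$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $o(1)$ refers to $n\to\infty$ with $\epsilon,\nu$ fixed, uniformly in the state.

For a function $p$, let $\Delta p(x,y)=2p(\frac{x+y}2)-p(x)-p(y)$ and
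$$\mathcal L_\rho p=\ell^2\!\int p''d\rho+\tfrac12\iint_{|x-y|\le1}\Delta p\,d\rho\,d\rho,$$
$$H_\rho(p)=\ell^2\!\int (p''+p'^2)\,d\rho+\tfrac12\iint_{|x-y|\le1}(e^{\Delta p}-1)\,d\rho\,d\rho .$$
Then $\mathcal L_\rho p=\lim_{\gamma\downarrow0}H_\rho(\gamma p)/\gamma\le H_\rho(p)$. We call $p$ *inward* if $p'(0)\le0\le p'(\Lambda)$.

A functional $F$ of measures of mass at most one on $[-1,\Lambda+1]$ is *regular* if
$$F(\rho')-F(\rho)=\int p_\rho\,d(\rho'-\rho)+O(\|\rho'-\rho\|_{H^{-2}}^2),$$
where the first variations $p_\rho$ are bounded in $C^{2,1}$ and $\rho\mapsto p_\rho'$ is Lipschitz from the bounded-Lipschitz norm to the supremum norm. The functionals below are built from smooth kernels and from $k_\lambda*\rho$. They are regular because convolution with $k_\lambda$ maps $H^{-2}$ to $L^2$.

**Lemma 2.2.** *Let $F$ be regular, with first variation $p$ that is inward at the current state $\rho$. Let $\rho'$ be the next state and $\tilde F=F+n^{-1/4}\int(x-\Lambda/2)^2d\rho$. Then*
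$$\log\mathbf E\,e^{n(\tilde F(\rho')-\tilde F(\rho))}\le2H_\rho(p)+o(1).\tag{2.2}$$
*If the noise density of each agent is multiplied by $1+v\xi/(2\ell^2)$, for a bounded predictable drift $v$, then*
$$n(\tilde F(\rho')-\tilde F(\rho))\le2\Big(\mathcal L_\rho p+\int vp'd\rho\Big)+o(1)+\zeta,\tag{2.3}$$
*where $\zeta$ is a martingale difference of bounded variance.*

The proof is in the Appendix. We call the bracket in (2.3) the *rate* of $F$. Over a bounded time, the increase of $F$ is at most the integral of its rate, up to an error that vanishes in mean. The lemma also applies to a minimum of uniformly regular functionals, with $p$ taken from one that is currently minimal. It applies to functionals of labelled classes of agents as well.

We say that a set is *reached at cost $B$* if it is hit, within a time independent of $n$, with probability at least $e^{-n(B+o(1))}$. By the entropy inequality, it suffices to find a modified law under which the set is hit with probability $1-o(1)$ and whose relative entropy is at most $n(B+o(1))$. Per unit of time, a drift $v$ costs at most $L^2\int v^2d\rho$. Forbidding a fraction $u\le3/4$ of the pairs costs at most $u$, and multiplies the rates of the other pairs by a factor in $[1,4]$.

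**Lemma 2.3.** *Let $F$ be a regular functional, or a minimum as above.*

*(i) Suppose that $p$ is inward and $H_\rho(p)\le-g<0$ whenever $f_0<F<f_1$. Then an excursion from $\{F\le f_0\}$ reaches $\{F\ge f_1\}$ with probability at most $e^{-n(f_1-f_0-o(1))}$. If moreover $\{F\le f_0\}$ is reached from every state at cost $B<f_1-f_0$, then $\pi_n(F\ge f_1)$ is exponentially small in $n$.*

*(ii) Suppose that, outside a set of exponentially small $\pi_n$-measure, $p$ is inward and $\mathcal L_\rho p\le u(\rho)$ with $u$ bounded. Then $\liminf_n\int u\,d\pi_n\ge0$.*

*Proof.* One step changes $F$ by $o(1)$, and $e^{n\tilde F}$ is a supermartingale while $f_0<F<f_1$. This gives the first claim.

The $\pi_n$-measure of a set is the integral over $\{F\le f_0\}$ of the expected number of visits to that set during one excursion [8, Chapter 10]. The expected number of steps needed to hit $\{F\le f_0\}$ from any state is at most $e^{n(B+o(1))}$. Multiplying the two bounds proves (i).

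For (ii), integrate (2.3) with $v=0$ against $\pi_n$. The exceptional set contributes $o(1)$, since $F$ is bounded. ∎

## 3 Main results

We first prove synchronization for weak noise, then disorder for stronger noise, and finally the persistence of consensus inside the disordered phase.

### 3.1 Synchronization of a large population

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,1]$ and $0<\nu\le c(\log(2/\epsilon))^{-3/2}$, the system (2.1) satisfies*
$$\liminf_{n\to\infty}q_n\ge1-e^{-c/\nu}.$$

We show that leaving consensus has a cost bounded below by a constant, while reaching it from any state costs less. The first lemma says that light clusters evaporate. It is used in both phases.

Let $J$ be $[0,\Lambda]$ or a half-line, and let $\rho$ be a measure on $J$ of mass at most one. Extend $\rho$ to $\mathbb R$ by reflection in the endpoints of $J$, and put
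$$a=e^{-25\lambda},\qquad Y=k_\lambda*\rho,\qquad Z=a+Y,\qquad \Gamma(\rho)=a^3\int_J(Z^{-2}-a^{-2})\,dz\in[-2,0].$$

**Lemma 3.2.** *Suppose that $\lambda\ge\max(C,10\log L)$ and $|J|\ge4/a$. The first variation $p$ of $\Gamma$ has $\|p\|_{C^2}\le C\lambda^2$, and $p'=0$ at the endpoints of $J$. If $\mu(1)\le c\ell^2\lambda^2$, then*
$$\mathcal L_\rho p\le\ell^2a^2\big(e^{-\lambda/2}-c\,\mathbf 1\{\mu(1)\ge Ca\}\big).\tag{3.1}$$

*Proof.* We have $p=-2a^3k_\lambda*Z^{-3}$, which gives the first assertions. For $x<y$,
$$-\Delta p(x,y)=\int p''(z)\min(z-x,y-z)_+dz.$$
Define
$$\omega(z)=\iint_{x<z<y\le x+1}\min(z-x,y-z)\,\rho(dx)\rho(dy),\qquad x,y\in J.$$
Reflect $\omega$ like $\rho$, and let $Q=k_\lambda*\omega$. All integrals below are over $J$ together with one mirror image. With $\mathcal E=\int Z^{-4}Y'^2=\int((1/Z)')^2$, integration by parts gives
$$\mathcal L_\rho p=-3a^3\!\int Z^{-4}Y'(\ell^2Y'-Q')\le\tfrac32a^3\Big(-\ell^2\mathcal E+L^2\!\int Z^{-4}Q'^2\Big).$$
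We use the relations
$$|Y'|\le\lambda Y,\quad |Q'|\le\lambda Q,\quad Y''=\lambda^2(Y-\rho),\quad \rho[z-1,z+1]\le e^\lambda Y(z),$$
and $\rho(I)\le C\sup_IY$ for unit intervals $I$.

If $\mu(1)\ge Ca$, then $Y\ge a$ at some point, while $Y\le a/2$ at another point within distance $4/a$. By Cauchy–Schwarz, $\mathcal E\ge c/a$. Since $L^4\le e^{0.4\lambda}$, it therefore suffices to prove
$$\int Z^{-4}Q'^2\le\tfrac12\ell^4\mathcal E+C\lambda^3e^{-\lambda}/a.\tag{3.2}$$

*Dense points.* Call $x$ dense if $Y(x)>e^{-4\lambda}$. Dense points have total length at most $2e^{4\lambda}$, and $Q\le C$. So they contribute at most $C\lambda^2e^{20\lambda}$ to (3.2).

Let $Y_+(z)$ and $Y_-(z)$ be the contributions to $Y(z)$ from dense points to the right and to the left of $z$. A pair lying on one side of $z$, with nearer member $x$, enters $Q(z)$ with weight at most $\lambda^{-2}k_\lambda(x-z)$. The partners of $x$ on its far side have mass at most $\mu(1)$, and at most $e^{-3\lambda}$ if $x$ is not dense. Pairs straddling $z$ contribute at most $e^{2\lambda}Y(z)^2$. Hence, at a point that is not dense,
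$$|Q'|\le\mu(1)\lambda^{-1}(Y_++Y_-)+2\lambda e^{-2\lambda}Y.\tag{3.3}$$
Now $dY_+=\lambda Y_+dz-\frac\lambda2\mathbf 1_{\rm dense}\,d\rho$ and $Y_+\le Z$. Therefore
$$2\lambda\int Z^{-4}Y_+^2\le\int Z^{-4}d(Y_+^2)+2\lambda e^{12\lambda}\le4\int Z^{-4}|Y'|Y_++2\lambda e^{12\lambda}.$$
This gives $\int Z^{-4}Y_+^2\le C\lambda^{-2}\mathcal E+Ce^{12\lambda}$, and likewise for $Y_-$. The first term of (3.3) thus contributes at most $\ell^4\mathcal E/4+Ce^{12\lambda}$.

*Rough intervals.* Cover the domain by unit intervals $I$ with bounded overlap, and let $I^*$ be the $100$-neighborhood of $I$. Call $I$ rough if $\sup_{I^*}Z>(1+e^{-\lambda})\inf_{I^*}Z$. Then
$$\int_{I^*}((1/Z)')^2\ge ce^{-2\lambda}\sup_{I^*}Z^{-2}.$$
On rough intervals the second term of (3.3) therefore contributes at most $C\lambda^2e^{-2\lambda}\mathcal E\le\ell^4\mathcal E/4$.

*Other intervals.* Here we estimate $Q'$ directly. Let $\bar Y=\sup_{I^*}Y$ and $\bar Z=a+\bar Y$. On $I^*$ the oscillation of $Y$ is at most $e^{-\lambda}\bar Z$, and $Y''\le\lambda^2\bar Z$. So $|Y'|\le C\lambda e^{-\lambda/2}\bar Z$ within distance $99$ of $I$. From $\rho=Y-\lambda^{-2}Y''$ we get
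$$\big|\rho(I')-\bar Y|I'|\big|\le Ce^{-\lambda/2}\bar Z$$
for every interval $I'$ of length at most $1$ in that region.

The kernel defining $\omega$ has bounded variation in each variable. Hence, if $I^*$ contains no reflection point,
$$|\omega-\bar Y^2/12|\le Ce^{-\lambda/2}\bar Z\bar Y$$
within distance $95$ of $I$. Since $\int k_\lambda'=0$, the part of $Q'=k_\lambda'*\omega$ coming from distances up to $95$ is at most $C\lambda e^{-\lambda/2}\bar Z\bar Y$ on $I$. It contributes at most $C\lambda^2e^{-\lambda}\bar Y/a$, and $\sum_I\bar Y\le C\lambda$.

For the boundedly many $I$ near a reflection point, the bound $\omega\le C\bar Y^2$ gives a contribution of $C\lambda^2$. Finally, distances above $95$ contribute at most $Ca^{-4}\lambda^2e^{-190\lambda}$ in total, by Young's inequality. This proves (3.2). ∎

Next we construct a function that counts the agents outside a cluster. For a large parameter $\kappa$, let
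$$\varphi_0(x)=\Big(\frac{(|x|-0.02)_+}{0.88}\Big)^2,\qquad\varphi=k_\kappa*\varphi_0,\qquad\chi=\theta\circ\varphi .$$
Here $\theta$ is a fixed smooth, concave, nondecreasing function with $\theta(u)=u$ for $u\le0.9$ and $\theta(u)=1$ for $u\ge1.1$. We have $0\le\varphi-\varphi_0\le C\kappa^{-2}$. Thus $\chi=\varphi$ for $|x|\le0.85$ and $\chi=1$ for $|x|\ge0.95$. Also $\varphi,\varphi''\le e^{-c\kappa}$ for $|x|\le0.01$, and
$$|\varphi'|\le\kappa\varphi,\qquad\varphi''\le2\kappa|\varphi'|+e^{-c\kappa},\qquad\varphi(x/2)\le\varphi(x)/4+\varphi(0).\tag{3.4}$$
The last two bounds hold because $\varphi''$ has logarithmic derivative bounded by $\kappa$ and is nondecreasing in $|x|$.

Fix a smooth $\psi_0$ with values in $[0,1]$, equal to $1$ for $|x|\le0.3$ and to $0$ for $|x|\ge0.5$. Let $\psi_\pm=(1-\psi_0)\mathbf 1_{\pm x>0}$. Given a center $o$, put $\chi_o=\chi(\cdot-o)$ and $\rho_\alpha=\psi_\alpha(\cdot-o)\rho$ for $\alpha\in\{-,0,+\}$. We consider functionals
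$$F(\rho)=\min_{o\in[0,\Lambda]}\Big\{\int\chi_o\,d\rho+\beta\,\Phi(\rho_-,\rho_0,\rho_+)\Big\}.\tag{3.5}$$
Here $\beta>0$, and $\Phi$ is regular with first variations $p_\alpha$ satisfying $\|p_\alpha\|_{C^2}\le N$. We assume that $p_\alpha'$ has the inward sign at every wall where $\psi_\alpha(\cdot-o)=1$.

**Lemma 3.3.** *There is an absolute $c_1>0$ with the following property. Let $\kappa\ge C$, let $o$ be a minimizer in (3.5), and put $M=\int(1-\chi_o)d\rho$. Suppose that*
$$\int_{|x-o|\le3}\chi_o\,d\rho\le c_1M,\qquad\ell^2\kappa^2\le c_1M,\qquad\beta N\le c_1M.$$
*Then the corresponding first variation $p$ is inward, and for $0<\gamma\le1$,*
$$\frac{H_\rho(\gamma p)}\gamma\le e^{-c\kappa}-\frac{cM}{\kappa}\int_{|x-o|\le1/2}\chi_o\,d\rho+\beta\sum_\alpha\mathcal L_{\rho_\alpha}p_\alpha+C\gamma\beta^2N^2.\tag{3.6}$$

*Proof.* Measure positions from $o$. Then $p=\chi+\beta P$ with $P=\sum\psi_\alpha p_\alpha$. It is inward because $|\chi'|\ge c$ wherever the cutoffs vary.

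Call $x$ *inner* if $|x|\le0.1$, *outer* if $|x|\ge0.95$, and *intermediate* otherwise. The *core* is $[-0.04,0.04]$. The mass in $[-3,3]$ outside the core is at most $Cc_1M$, so the core has mass at least $M/2$. By symmetry, assume that $\rho[0,0.04]\ge M/4$.

Let $u_1$ be the intermediate mass. Let $u_2$ be the $\rho\otimes\rho$-mass of inner–outer pairs within distance $1$. Let $u_3=\int_{[-0.1,0]}\chi\,d\rho$.

*Interactions.* Suppose that $x$ is inner and $|x-y|\le1$.

- If $|y|\ge0.85$, then $-\Delta\chi\ge\chi(0.85)-2\chi(0.6)>0.01$.
- If $|y|\le0.85$, then $-\Delta\chi\ge0$ by convexity.
- If $x$ is in the core and $0.1\le|y|\le0.85$, then $-\Delta\chi\ge(|y|-0.02)^2-y^2/2-C\kappa^{-2}>0.001$.
- If $x\in[0,0.04]$ and $y\in[-0.1,0]$, then $-\Delta\chi\ge\chi(y)/2-2\chi(0)$ by (3.4).

Thus the pairs with $\Delta\chi\le0$ contribute at most $e^{-c\kappa}-c(Mu_1+u_2+Mu_3)$ to $H_\rho(\gamma\chi)/\gamma$. A pair with $\Delta\chi>0$ consists of an intermediate point and a point of $[-2,2]$ outside the core. Such pairs contribute at most $Cc_1Mu_1$.

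*Noise.* The derivative of $\Phi$ with respect to $o$ is $O(Nu_1)$. Minimality therefore gives $|\int\chi'd\rho|\le Cu_1$. This also holds if $o$ is a wall, since $\chi'$ then has one sign. Consequently, by (3.4),
$$\int|\chi'|\,d\rho\le2\int_{x<0}|\chi'|\,d\rho+Cu_1\le2\kappa u_3+Cu_1 .$$
Using (3.4) again, and convexity,
$$\int(\chi''+2\chi'^2)d\rho\le C\kappa^2(u_1+u_3)+e^{-c\kappa},\qquad\int_{|x|\le1/2}\chi\,d\rho\le C\kappa(u_1+u_3)+e^{-c\kappa}.$$

*The term $\beta P$.* Pairs of inner points, and interacting pairs of outer points, do not see the cutoffs. Hence
$$\mathcal L_\rho P=\sum_\alpha\mathcal L_{\rho_\alpha}p_\alpha+O(N(u_1+u_2)).$$
Expanding $H_\rho(\gamma p)/\gamma$ in $\beta$ gives two further errors. One is $C\beta N\iint_{|x-y|\le1}|\Delta\chi|\,d\rho\,d\rho$, and the other is $C\gamma\beta^2N^2$. For small $c_1$, the negative interaction term absorbs all errors except $e^{-c\kappa}$ and $C\gamma\beta^2N^2$. This gives (3.6). ∎

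Together, the two lemmas produce a barrier around consensus.

**Lemma 3.4.** *There is an absolute $f>0$ such that the following holds when $L\ge C\log(2\Lambda)$. There is a functional $F$ of the form (3.5), with $\kappa$ and $\lambda$ fixed multiples of $L$ and $a=e^{-25\lambda}$, such that on $\{F<f\}$ the variation $p$ is inward and*
$$H_\rho(p)\le\ell^2a^5\big(3e^{-\lambda/2}-c\,\mathbf 1\{F\ge\sqrt a\}\big).\tag{3.7}$$
*Moreover $F\le\min_o\int\chi_o\,d\rho$ and $q\ge1-C(F+4a^3)$, and $F<f$ implies $q\ge0.99$.*

*Proof.* Take $\kappa=L\sqrt{c_1/2}$. Take $\lambda=c_2L$, with $c_2$ so small that the term $e^{-c\kappa}$ in (3.6) is at most $a^6$. Put $\beta=a^3$ and $\Phi=\Gamma(\rho_-)+\Gamma(\rho_+)$, using $J=[0,\infty)$ for $\rho_-$ and $J=(-\infty,\Lambda]$ for $\rho_+$.

Since $-4\le\Phi\le0$ and $\psi_\pm\le C\chi$, the total mass of $\rho_-$ and $\rho_+$ is at most $C(F+4a^3)$. For small $f$ this gives the last sentence of the lemma. It also gives the hypotheses of Lemmas 3.2 and 3.3 on $\{F<f\}$, with $N=C\lambda^2$.

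Insert (3.1) into (3.6) with $\gamma=1$. The positive terms sum to at most $3\ell^2a^5e^{-\lambda/2}$. Suppose that $F\ge\sqrt a$. Then either $\int_{|x-o|\le1/2}\chi_o\,d\rho\ge\sqrt a/2$, or one of $\rho_\pm$ has mass at least $\sqrt a/4$. In the second case that measure gives mass at least $\sqrt a/(8\Lambda)\ge Ca$ to some unit interval. Either case yields the negative term in (3.7). ∎

It remains to reach consensus at a cost below this barrier. Fix a small absolute $\eta>0$ with $10\eta\le\min(c_1,f)$. An *$M$-cluster* is an interval of length $0.02$ with mass at least $(1-\eta)M$. Put $D_0=L^{3/2}$.

**Lemma 3.5.** *Let $L\ge C$. From any state:*

*(a) for each $D\ge D_0$, an $M$-cluster with $\mu(D)\le M\le C\mu(D)$ is reached at cost $C\mu(D)\log D$;*

*(b) if $\mu(D_0)\ge(\log L)^{-2}$, an $M$-cluster with $M\ge\mu(D_0)$ is reached at cost $C(\log L)^{-1/4}$.*

*In both cases $M\le1$, and the modified law succeeds with probability $1-o(1)$.*

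*Proof. Isolating a class.* Let $o\in[0,\Lambda]$ and $z\ge R\ge L$. Cut $[0,\Lambda]$ at those of the points $o\pm z$ that lie in $[R,\Lambda-R]$. The agents initially in one piece form a class. We call those in the piece containing $o$ *insiders*.

Define $V$ by $V(\infty)=0$ and
$$-V'(u)=L\quad(u\le1),\qquad -V'(u)=\frac{4e^{-(u-1)/R}}{u-1+4\ell}\quad(u\ge1),$$
and smooth $V'$ in a very small neighborhood of $1$. Then $V$ is convex and $\int_0^\infty V\le CR$. Treating $u-1\le R/4$ and $u-1\ge R/4$ separately gives $V''\le V'^2/2+CV/R^2$. For $u\ge R$ we have $V\le Ce^{-u/R}$ and $|V'|\le CV/R$.

Let $[z_1,z_2]$ be the piece of a class, doubled by reflection if it touches a wall. Give that class the potential $W(x)=V(x-z_1)+V(z_2-x)$. If there is no cut, put $W=0$. Then $W$ is convex and inward, and $W''\le W'^2+CW/R^2$.

Give every agent the drift $-2\ell^2W'$, and give the insiders a further drift $v$. Forbid all pairs from different classes that are within distance $1$. Each forbidden pair contains an agent with $|W'|\ge L/2$. The cost per unit of time is therefore at most $C\int(\ell^2W'^2+L^2v^2)d\rho$.

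By convexity, interactions do not increase $\int W d\rho$. Its rate is thus at most
$$-\tfrac12\ell^2\!\int W'^2d\rho+C\ell^2R^{-2}\!\int Wd\rho+L^2\!\int v^2d\rho .$$
By Gronwall's inequality, the total cost up to a time $T\le CL^2R^2$ is at most
$$C\int W\,d\rho(0)+CL^2\,\mathbf E\int_0^T\!\!\int v^2\,d\rho\,dt.\tag{3.8}$$

Let $M$ be the insider mass, $\bar\rho$ the normalized empirical measure of the insiders, and $\mathrm{Var}$ its variance. The drift $-2\ell^2W'$ is nonincreasing in $x$. It therefore contributes a nonpositive rate to $\iint\phi(x-y)d\bar\rho\,d\bar\rho$ for every even convex $\phi$, and in particular to $\mathrm{Var}$.

*(a)* Let $o$ be the center of an interval attaining $\mu(D)$, and take $R=D$. Averaging over $z\in[D,2D]$ yields a cut with $\int Wd\rho(0)\le C\mu(D)$. Put
$$\Sigma(t)=36D^2-2\ell^2t,\qquad v(x)=-\frac{2\ell^2}{\Sigma}\Big(x-\int y\,d\bar\rho\Big).$$
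The rate of $\mathrm{Var}$ is at most $2\ell^2-4\ell^2\mathrm{Var}/\Sigma$. Hence $\mathrm{Var}\le\Sigma$ up to an error vanishing in mean. Stop when $\Sigma=10^{-5}\eta$. Chebyshev's inequality gives an $M$-cluster, and (3.8) is at most
$$C\mu(D)+CM\int\ell^2\Sigma^{-1}dt\le C\mu(D)\log D.$$

*(b)* Let $b=(\log L)^{1/4}$, and let $o$ be the center of an interval attaining $\mu(D_0)$. Consider the masses within distances $D_0(4b^2)^j$ of $o$, for $0\le j\le b^3$. They all lie in $[b^{-8},1]$. So two consecutive radii, $D$ and $4b^2D$, enclose masses whose ratio is at most $1+b^{-2}$. Here $D\le L^{1.6}$.

Take $R=bD$. Averaging over $z\in[b^2D,2b^2D]$ yields a cut with $\int Wd\rho(0)\le Cb^{-2}$.

Fix a smooth even convex $\phi$ that vanishes near $0$ and has $|\phi'|=1$ outside $[-0.01,0.01]$. Put
$$\Psi=\iint\phi(x-y)\,d\bar\rho\,d\bar\rho+C\ell^2M^{-1}\mathrm{Var},\qquad v=-w\,\phi'*\bar\rho,\qquad w=\frac{\ell^2}{bD}.$$
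Initially $\Psi\le CD$. The noise raises the first term at rate $2\ell^2\iint\phi''(x-y)\,d\bar\rho\,d\bar\rho$. Interactions lower $\mathrm{Var}$ at rate at least $\frac M4\iint_{|x-y|\le1}(x-y)^2d\bar\rho\,d\bar\rho$. If the constant in $\Psi$ is large, the second effect cancels the first. The rate of $\Psi$ is then at most
$$C\ell^4/M-2w\int(\phi'*\bar\rho)^2d\bar\rho .$$

While there is no $M$-cluster, the $\eta/2$ and $1-\eta/2$ quantiles of $\bar\rho$ are more than $0.02$ apart. The nondecreasing function $\phi'*\bar\rho$ increases by at least $1-\eta$ between them, so the last integral is at least $c\eta$. Since $\ell^4/(Mw)\le\ell^2b^9D$ is small, the rate is at most $-cw$.

Therefore an $M$-cluster appears by time $T=CD/w\le CL^2R^2$. The cost (3.8) is at most $Cb^{-2}+CL^2w^2T\le C/b$. ∎

**Lemma 3.6.** *Let $L\ge C(\log(2\Lambda))^{3/2}$, and let $F$ and $f$ be as in Lemma 3.4. Then $\{F\le f/2\}$ is reached from every state at cost $f/4$.*

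*Proof.* Put $m=L^{-2/3}$. Suppose that there is an $M$-cluster with $m\le M\le1-2\eta$. We first show that
$$\mu(6)\ge(1+\eta)M\tag{3.9}$$
can be reached at cost $1/L$.

Let $F_*$ be the functional (3.5) with
$$\kappa=L\sqrt{c_1m/2},\qquad\beta=(\Lambda L)^{-3},\qquad\Phi=\iint(x-y)\,(\rho_+-\rho_-)(dx)\,\rho_0(dy).$$
The $p_\alpha$ are affine, so $\mathcal L_{\rho_\alpha}p_\alpha=0$, and we may take $N=C\Lambda$. They also have the required signs at the walls. For example, if $\psi_0(\cdot-o)=1$ at the left wall, then $\rho_-=0$ and $p_0'\le0$.

Give each agent at distance at least $1$ from the current minimizer $o$ a drift of size $w=(\Lambda L)^{-9}$ towards $o$. Initially $F_*\le1-(1-1.1\eta)M$. As long as $F_*\le1-(1-1.5\eta)M$ and (3.9) fails, we have
$$\int(1-\chi_o)d\rho\ge(1-2\eta)M,\qquad\int_{|x-o|\le3}\chi_o\,d\rho\le3\eta M,\qquad\rho(|x-o|\ge1)\ge\eta .$$
Lemma 3.3 with $\gamma\downarrow0$ then bounds the rate of $F_*$ by $e^{-cL^{2/3}}-c\beta wm$. Under our assumption on $L$ the second term dominates.

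Hence, with probability $1-o(1)$, $F_*$ stays below the stated bound and (3.9) occurs by time $T=C/(\beta wm)$. The cost is at most $L^2w^2T\le1/L$.

Now start from an arbitrary state. If $\mu(D_0)<m$, let $D$ be minimal with $\mu(D)\ge m$. Then $D\le\Lambda$ and $\mu(D)\le2m$, so Lemma 3.5(a) produces an $M$-cluster with $M\ge m$ at cost $Cm\log(\Lambda L)$. If $\mu(D_0)\ge m$, apply Lemma 3.5 at scale $D_0$, using (b) when it is available and (a) otherwise.

From then on, alternate the step leading to (3.9) with Lemma 3.5 at scale $D_0$. Each round multiplies $M$ by at least $1+\eta$. Stop when $M>1-2\eta$. At that point $F\le3\eta+e^{-cL}\le f/2$.

There are $O(\log L)$ rounds, and $O(\log\log L)$ of them use (b). The costs of the rounds using (a) at scale $D_0$ are dominated by a geometric series with sum $C/\log L$. The total cost is therefore at most
$$C\Big(\frac{\log(\Lambda L)}{L^{2/3}}+\frac1{\log L}+\frac{\log\log L}{(\log L)^{1/4}}+\frac{\log L}L\Big)\le\frac f4 .\qquad∎$$

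*Proof of Theorem 3.1.* Lemmas 3.4 and 3.6 allow us to apply Lemma 2.3(i) with $f_0=f/2$ and $f_1=f$. Thus $\pi_n(F\ge f)$ is exponentially small. Lemma 2.3(ii) and (3.7) then give
$$\pi_n(F\ge\sqrt a)\le Ce^{-\lambda/2}+o(1).$$
Since $q\ge1-C\sqrt a$ on $\{F<\sqrt a\}$ and $\lambda=c_2L$, the theorem follows. ∎

### 3.2 Disorder under stronger noise

**Theorem 3.7.** *There are absolute constants $c,C,\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$ and*
$$\nu\ge C\,\frac{\log\log(1/\epsilon)}{(\log(1/\epsilon))^{3/2}},$$
*then the system (2.1) satisfies $\limsup_{n\to\infty}q_n\le\epsilon^c$.*

In this subsection $\Lambda$ is large and $L\le(\log\Lambda)^{3/2}$. We use Lemma 3.2 with
$$J=[0,\Lambda],\qquad\lambda=10^{-3}\log\Lambda,\qquad a=\Lambda^{-1/40},$$
and write $s=c\ell^2\lambda^2$ for its bound on $\mu(1)$. The case $s\ge1$ needs no further preparation. In the following lemmas we therefore assume $s<1$, so that $L\ge c\log\Lambda$ is large.

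We first bound the cost of nucleation from below.

**Lemma 3.8.** *There is a regular functional $G$ with inward first variation $p$ such that:*

*(i) $H_\rho(p)\le-c\ell^2\Lambda^{-2}$ whenever $G\ge1$ and $\mu(1)\le s$;*

*(ii) $\mu(1)>s$ implies $G\ge c\lambda^3/L^2$.*

*Proof.* Let $K$ be the Gaussian kernel with standard deviation $r=\Lambda e^{-\lambda/16}$, and let $U=K*\rho$, with $\rho$ extended by reflection. With $h(u)=(1+u)\log(1+u)-u$, put
$$S=\frac1\Lambda\int_0^\Lambda h(\Lambda U),\qquad I=\int_0^\Lambda\frac{\Lambda U'^2}{1+\Lambda U},\qquad G=\frac S4+\frac{e^{\lambda/4}}{\Lambda^2a^2}\,\Gamma .$$
The first variation of $S$ is $p_S=K*\log(1+\Lambda U)$. Its derivative vanishes at the walls. Integration by parts gives $\int p_S''d\rho=-I$, and Jensen's inequality gives $\int p_S'^2d\rho\le I$. Also $|p_S''|\le C\lambda/r^2$. For $\mu(1)\le s$, (3.1) now yields
$$H_\rho(p)\le-\frac{\ell^2I}8+\frac{C\lambda e^{\lambda/8}\mu(1)}{\Lambda^2}+\frac{\ell^2e^{\lambda/4}}{\Lambda^2}\big(e^{-\lambda/2}-c\,\mathbf 1\{\mu(1)\ge Ca\}\big)+\Lambda^{-3}.$$
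The last term bounds the quadratic terms coming from $\Gamma$. Whether or not $\mu(1)\ge Ca$, the last three terms sum to at most $\ell^2\Lambda^{-2}/16$.

The oscillation of $\sqrt{1+\Lambda U}$ is at most $\Lambda\sqrt I/2$, and $\min\Lambda U\le1$. So $I\le\Lambda^{-2}$ would imply $\Lambda U\le3$ and $G\le h(3)/4<1$. This proves (i).

If $\mu(1)>s$, then $U\ge cs/r$ on an interval of length $r$. Hence $S\ge cs\log(cs\Lambda/r)\ge cs\lambda$, which gives (ii). ∎

To break up clusters, we prescribe a *tube* for each agent. This is a sequence of intervals in which the agent must lie after the successive steps of a phase.

**Lemma 3.9.** *Suppose that each tube is contained in $[0,\Lambda]$ or is symmetric about a fixed point of $[0,\Lambda]$. Suppose also that two agents obeying their tubes can be within distance $1$ only when their remaining tubes coincide. A set of marked agents of mass at most $L^{-2}$ may be exempt from this last condition during the first $n$ steps. Then*
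$$\mathbb P(\text{all agents obey their tubes})\ge e^{-n}\prod_i\mathbb P\Big(x_i(0)+\sum_{u\le t}\xi_i(u)\text{ obeys the tube of }i\Big).$$

*Proof.* Let $g_{i,t}(y)$ be the probability that the unclipped walk, placed at $y$ just before the noise of step $t$, obeys the remaining tube of $i$. Marginals of log-concave functions are log-concave [11], so $g_{i,t}$ is log-concave. Averaging two agents with the same remaining tube therefore does not decrease $\prod_ig_{i,t}$.

Clipping does no harm either. In a tube contained in $[0,\Lambda]$, it affects only walks that have already failed. In a symmetric tube, it moves the agent towards the center, where the success probability is largest.

Finally, in each of the first $n$ steps the chosen pair avoids the marked agents with probability at least $e^{-1}$. Backward induction completes the proof. ∎

The next lemma is the source of the exponent $3/2$. It dissolves every cluster at a cost far below $L$.

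**Lemma 3.10.** *The set $\{\mu(1)\le L^{-3}\}$ is reached from every state at cost $C(\log L)^2$.*

*Proof.* We evaluate the one-agent probabilities in Lemma 3.9 by Donsker's theorem. Three elementary Brownian estimates are needed.

- Staying in a fixed interval for a time at most $L^2$ has probability at least $c$, when the starting point is at a fixed distance from the boundary. If the time equals $L^2$, we can also prescribe a fixed final subinterval.
- Staying in an interval of length of order $r$ for time $L^2r^2$, and ending in a prescribed interior interval of fixed length, has probability at least $r^{-C}$, under the same condition on the starting point.
- Moving a bounded distance in $n$ steps has probability at least $e^{-CL^2}$. So moving all marked agents costs only $C$.

Put $h=0.001$.

*Step 1: forming groups.* Let $R=L^C$, with a sufficiently large exponent. Place cuts with spacing $R$, omitting those within distance $R$ of a wall. By averaging over a common shift, we can ensure that the mass within distance $2$ of the cuts is at most $4/R$. Mark these agents. Add two further cuts at $-2$ and $\Lambda+2$.

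The agents between consecutive cuts form a group. Require them to stay at distance at least $1$ from these cuts, with the marked agents doing so from step $n$ on. Require them to be within $h$ of the midpoint at time $L^2R^2$. This costs $C\log L$.

Each group now owns a private interval of radius $R/4$ about its position. Private intervals are more than $1$ apart.

*Step 2: splitting a group.* Consider a group of mass $\alpha>L^{-3}$, within $h$ of a point that we call $0$. Let its private interval be $[-r,r]$, with $r\ge100$. Mark a subset $B$ of mass $\alpha L^{-2}$ and move it to within $h$ of $1.35$. Call the rest $A$. With $b$ denoting the current mass of $B$, repeat the following cycle until $b\ge\alpha/3$.

(1) *Placement.* Mark agents of $A$ of mass $u=bL^{-2}$, and move them in $n$ steps to within $h$ of $0.9$. Call them messengers. Meanwhile the rest of $A$, and $B$, stay within $0.05$ of $0$ and $1.35$ respectively, and end within $h$ of these points.

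(2) *Chain reaction.* We prescribe the pair at every step. Match each messenger with an unused agent of $A$, which sends both near $0.45$. Match each of these with an unused agent of $B$, which sends both near $0.9$. There are now four times as many messengers.

Do this $j$ times, where $b/8<4^ju\le b/2$. Then match each messenger with one more unused agent of $B$. This sends them all near $1.125$, out of the range of $A$. They all join $B$.

The procedure uses mass at most $\frac534^ju<b$ from $B$. It transfers mass $u+(4^j-1)u/3\in[b/24,b/5]$ from $A$ to $B$, and takes at most $bn$ steps.

(3) *Reset.* For time $L^2$, keep $A$ in $[-0.05,0.05]$ and $B$ in $[1.06,1.45]$. Require them to end within $h$ of $0$ and $1.35$.

All groups perform (1) and (3) simultaneously, at cost $C$. They perform (2) one after another, in at most $n$ steps altogether.

During (2) we also require that the partial sums of the noise of every agent stay in $[-h,h]$. By Kolmogorov's inequality this has probability at least $2^{-n}$. An unused agent is then within $2h$ of its nominal position. If a messenger has error at most $4h$ just after one meeting, it has error at most $6h$ just before the next, and at most $4h$ again just after. Hence all prescribed pairs are within distance $0.92$, and the reset starts at a fixed distance from the boundaries of its tubes.

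Matching $N'$ given agents with distinct agents from a pool of size at least $N'$, in $N'$ consecutive steps, has probability at least
$$(N'!)^2n^{-2N'}\ge(N'/en)^{2N'}.$$
Here $N'\ge nL^{-7}/2$, so each prescribed meeting contributes a factor of at least $L^{-C}$.

The mass $b$ grows geometrically. There are therefore $O(\log L)$ cycles, and $O(\alpha n)$ prescribed meetings in the group. The cost for all groups together is $C\log L$. A group that finishes early holds its two parts in place during the remaining cycles. At the end, $A$ and $B$ each have mass at most $2\alpha/3$.

*Step 3: separation.* For time $L^2r^2$, keep $A$ in $[-r,0.05]$ and $B$ in $[1.3,r]$. Require them to end within $h$ of $-r/2$ and $r/2$. This costs $C\log L$. They become two groups with private intervals of radius $r/4$.

Repeat Steps 2 and 3. A group of mass at most $L^{-3}$ is no longer split. It stays in its private interval and returns to the middle half at the end of each tube phase, which costs $C$ per phase.

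After $O(\log L)$ levels every group has mass at most $L^{-3}$. The exponent in $R=L^C$ is chosen so that $r\ge100$ throughout. The total cost is $C(\log L)^2$. ∎

**Lemma 3.11.** *If $\mu(1)\le L^{-3}$ initially, then for each fixed $T$, with probability $1-o(1)$, we have $\mu(1)\le CL^{-3}$ up to time $T$.*

The proof is a comparison with the heat equation and is given in the Appendix.

*Proof of Theorem 3.7.* Suppose first that $s<1$. By Lemma 3.10 we reach $\{\mu(1)\le L^{-3}\}$ at cost $C(\log L)^2$. We then let the system run freely. By Lemma 3.11 it keeps $\mu(1)\le CL^{-3}\le s$. By Lemma 3.8(i) it therefore reaches $\{G\le1\}$ in bounded time, with probability $1-o(1)$.

Our assumption on $\nu$ gives
$$f_1:=c\lambda^3/L^2>1+C(\log L)^2 .$$
By Lemmas 3.8 and 2.3(i), $\pi_n(\mu(1)>s)\le\pi_n(G\ge f_1)$ is exponentially small. If $s\ge1$, then $\pi_n(\mu(1)>s)=0$.

In both cases we can apply Lemma 2.3(ii) to $\Gamma$. By (3.1),
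$$\pi_n(\mu(1)\ge Ca)\le Ce^{-\lambda/2}+o(1).$$
Since $q\le2\mu(1)$, we obtain $\limsup_nq_n\le Ca+Ce^{-\lambda/2}\le\epsilon^c$. ∎

### 3.3 Long-lived consensus in the disordered phase

**Theorem 3.12.** *There is an absolute $c>0$ such that the following holds. Let $\epsilon\in(0,1]$ and $0<\nu\le c/\log(2/\epsilon)$, and let all agents in (2.1) start with the same opinion. Then, for all sufficiently large $n$,*
$$\mathbb P\{q(t)\ge0.99\text{ for all steps }t\le e^{cn}\}\ge1-e^{-cn}.$$

*Proof.* Lemma 3.4 applies, and initially $F\le f/2$. By Lemma 2.3(i), each excursion from $\{F\le f/2\}$ reaches $\{F\ge f\}$ with probability at most $e^{-nf/3}$. Sum over the possible starting steps. ∎

**Remark 3.13.** For small $\epsilon$, Theorems 3.7 and 3.12 both apply when
$$C\frac{\log\log(1/\epsilon)}{(\log(1/\epsilon))^{3/2}}\le\nu\le\frac c{\log(2/\epsilon)} .$$
In this range the limits $n\to\infty$ and $t\to\infty$ do not commute. A simulation started from consensus shows agreement for every time polynomial in $n$, although the invariant law is disordered.

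## 4 Conclusions and discussions

For the DW model with the midpoint rule and uniform noise, synchronization of almost all agents persists at amplitudes of order $n^{-1/2}$. In the limit $t\to\infty$ followed by $n\to\infty$, and for small $\epsilon$, it gives way to disorder at
$$\delta=\frac{\epsilon}{\sqrt n\,(\log(1/\epsilon))^{3/2+o(1)}} .$$
This location is set by a competition between nucleation and splitting. Splitting is comparatively likely because the compromises that hold a cluster together can also transfer its members to a neighboring cluster.

Several questions remain open. Our two bounds differ by a factor of order $\log\log(1/\epsilon)$, because we only place the cost of destroying consensus between $c$ and $C(\log L)^2$. We do not prove that the change between the two regimes occurs at a single value of $\nu$. The constants are not optimized, and the disorder theorem applies only to very small $\epsilon$. Finally, other inertial coefficients and the larger communicating sets of [13] are not covered. For larger sets an update need not preserve the sum of the opinions, a property that our convexity arguments use throughout.

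## Appendix

*Proof of Lemma 2.2.* Let $\rho''$ be the state before clipping. Move the agents outside $[0,\Lambda]$ linearly to the walls. Along this path the measure stays within $O(n^{-1/2})$ of $\rho$. So, at the moving agents, the derivative of the first variation of $F$ has the inward sign up to an error $O(n^{-1/2})$. The added term in $\tilde F$ has an inward slope of order $n^{-1/4}$. Therefore $\tilde F(\rho')\le\tilde F(\rho'')$.

Next, $\|\rho''-\rho\|_{H^{-2}}^2=O(1/n)$ always. The mean displacement due to noise has Fourier transform $O(\min(1,\tau^2/n))$ at frequency $\tau$, and hence squared norm $O(n^{-3/2})$. The centered noise and the averaging step each have expected squared norm $O(n^{-2})$. Thus $n$ times the second-order remainder is bounded and tends to zero in mean.

Up to this remainder and a deterministic $o(1)$,
$$n(\tilde F(\rho'')-\tilde F(\rho))=\Delta\tilde p(x_i,x_j)\mathbf 1_{|x_i-x_j|\le1}+\sum_l\Big(\tilde p'(\tilde x_l)\xi_l+\tfrac12\tilde p''(\tilde x_l)\xi_l^2\Big),$$
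where $\{i,j\}$ is the chosen pair and $\tilde p=p+O(n^{-1/4})$ in $C^2$.

The noises are independent, of size $O(n^{-1/2})$, and have variance $4\ell^2/n$. The sum therefore has bounded exponential moments, and it contributes the factor
$$\exp\Big(2\ell^2\int(p''+p'^2)d\rho+o(1)\Big).$$
The pair contributes $1+\iint_{|x-y|\le1}(e^{\Delta p}-1)\,d\rho\,d\rho+o(1)$. Using $\log(1+u)\le u$ gives (2.2).

Under the modified density, the mean of $\xi_l$ is $2v/n$ and its second moment is unchanged. Taking expectations gives (2.3). ∎

*Proof of Lemma 3.11.* Choose finitely many smooth, nonnegative bumps $\phi$ of bounded width, with bounded derivatives and even about the walls, such that on each unit interval one of them is at least $1$. Let $\phi_t$ solve $\partial_t\phi_t=\ell^2\phi_t''$ on $[0,\Lambda]$ with Neumann conditions and $\phi_0=\phi$. With sums over a partition into intervals $I$ of length about one, the heat kernel gives
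$$\sum_I\sup_I\phi_t\le C,\qquad\sup\phi_t\le\frac C{\ell\sqrt t}+\frac C\Lambda,\qquad\sum_I\sup_I|\phi_t''|\le\frac C{1+\ell^2t}.$$

Fix a time $t\le T$ and put $\tau=\min(t,L^8)$. Then $\int\phi_\tau\,d\rho(t-\tau)\le CL^{-3}$. This follows from the first bound if $\tau=t$, and from the second otherwise.

Use the test function $\phi_{t-u}$ at times $u\in[t-\tau,t]$. Its time derivative cancels the diffusion term. Until $\mu(1)$ first exceeds $C_0L^{-3}$, the interaction term integrates to at most $C(C_0L^{-3})^2L^2\log L$. Applying (2.2) to a small multiple of this test function, we obtain, up to and including that stopping time,
$$\int\phi\,d\rho(t)\le(C+1)L^{-3}+CC_0^2L^{-4}\log L,$$
except on an event of exponentially small probability.

Take a union bound over the $O(n)$ choices of $t$ and $\phi$. With $C_0=C+2$ and $L$ large, the right side is below $C_0L^{-3}$. So, with probability $1-o(1)$, the stopping time does not occur by time $T$. ∎
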